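# Finite Reduction and Optimality Conditions for Semi-Infinite Programs with Almost Every Continuous Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider semi-infinite programs with a compact index set, whose constraint function is either Hölder continuous in a finite-dimensional index or $n+1$ times continuously differentiable in the $n$ decision variables. We prove that, for almost every continuous right-hand side in the sense of prevalence, such a program is a finite program on each bounded set: finitely many fixed constraints give the maximal constraint value exactly. No convexity or constraint qualification is needed. For Gaussian right-hand sides of smoothness $H<1$ on an index set in $\mathbb R^m$, and constraints that are Lipschitz in the index, we bound the expected number of these constraints. The bound is independent of $n$ and has a sharp exponent. For $1<H<2$, finite reduction fails for a linear system, whose active indices form a set of Hausdorff dimension $m(H-1)$. For constraints that are Lipschitz in a finite-dimensional index and almost every right-hand side, we deduce that exactness of a penalty function of order $p>1/2$ implies the Karush-Kuhn-Tucker condition when the constraints are $C^{1,1}$ in the decision variables. When they are $C^n$, the linear independence constraint qualification holds at all feasible points. An example shows that finite reduction does not extend to generalized semi-infinite programs.

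## 1 Introduction

A semi-infinite program (SIP, in short) has finitely many variables and infinitely many constraints; see [1, 2]. Most of the difficulties that separate it from a nonlinear program have one source: the indices that matter move with the decision variable. As a result, linearization can miss nearly active constraints, cones of active gradients need not be closed, and exchange methods need not terminate.

Lower order penalty functions illustrate the difference. For nonlinear programs with $C^{1,1}$ constraints, Yang and Meng [3] showed that exactness of a penalty function of order $p>1/2$ yields the Karush-Kuhn-Tucker (KKT, in short) condition. Yang, Chen and Zhou [4] sought to carry this principle over to SIP and to generalized semi-infinite programs (GSIP, in short). It does not hold for every SIP, as Example 2.1 shows. This leads us to ask how large the class of programs is to which the finite theory applies.

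We answer this question in the standard parameter space of SIP, the space of continuous right-hand sides, with "almost every" understood in the translation invariant sense of [5]. Suppose that the constraint function is Hölder continuous in a finite-dimensional index, or is of class $C^{n+1}$ in the decision variable. Then, for almost every right-hand side, the relevant indices do not move at all. On each bounded set, one finite family of constraints gives the maximal constraint value at all points, feasible or not (Theorem 3.2). For constraints that are Lipschitz in a finite-dimensional index, this family depends only on the right-hand side and the Lipschitz constant.

The effect is due to the roughness of almost every continuous function, so smooth right-hand sides are generally exceptional. We locate the transition on the scale of Gaussian fields of smoothness $H$. Finite reduction holds for $H<1$, with a polynomial bound (Theorem 4.1), and can fail for $1<H<2$, where we find the exact dimension of the active indices (Theorem 4.2). At $H=1$ we obtain dimension zero, but we do not decide finiteness.

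Section 2 fixes the notation and reviews related work. Section 3 proves the finite reduction theorem, and Section 4 treats Gaussian right-hand sides. Section 5 derives optimality conditions for SIP. Section 6 shows what remains true for GSIP.

## 2 Literature Review

We study the problem (SIP):

$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le b(t),\ t\in\Omega .$$

Here $\Omega$ is a nonempty compact metric space, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\Omega\to\mathbb R$ are continuous, and $b$ belongs to the space $C(\Omega)$ with the maximum norm. Put

$$G(x,t):=g(x,t)-b(t),\qquad \varphi(x):=\max_{t\in\Omega}G(x,t),\qquad \Omega_x:=\{t\in\Omega:G(x,t)=0\}.$$

We say that (SIP) has a *finite reduction* on $B\subset\mathbb R^n$ iff there is a finite set $T\subset\Omega$ such that

$$\varphi(x)=\max_{t\in T}G(x,t),\quad\forall x\in B. \tag{1}$$

Several results use the following assumption, which holds when $\Omega\subset\mathbb R^m$ and $g$ is continuously differentiable near $\mathbb R^n\times\Omega$.

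**(L)** $\Omega\subset\mathbb R^m$ and, for each bounded $B\subset\mathbb R^n$, the functions $g(x,\cdot)$, $x\in B$, have a common Lipschitz constant on $\Omega$.

Let $p\in\,]0,1]$, $\rho>0$, and let $\mu$ be a finite Borel measure with support $\Omega$. The penalty functions of [4] are

$$F^p_{max}:=f+\rho\,\varphi_+^p,\qquad F^p_{int}:=f+\rho\int_\Omega G_+^p(\cdot,t)\,\mathrm d\mu(t),\qquad \bar F^p_{int}:=f+\rho\Big(\int_\Omega G_+(\cdot,t)\,\mathrm d\mu(t)\Big)^p,$$

where $a_+:=\max\{a,0\}$. Such a function is *exact* at a local solution $x^*$ iff $x^*$ minimizes it locally for all large $\rho$. Both integral terms are bounded by a multiple of $\varphi_+^p$, so exactness of either integral penalty function implies that of $F^p_{max}$.

For differentiable data, the KKT condition is

$$0\in\nabla f(x^*)+\operatorname{cone}\{\nabla_xg(x^*,t):t\in\Omega_{x^*}\}. \tag{2}$$

It implies

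$$\langle\nabla f(x^*),d\rangle\ge0,\quad\forall d\in D(x^*):=\{d\ne0:\langle\nabla_xg(x^*,t),d\rangle\le0,\ \forall t\in\Omega_{x^*}\}, \tag{3}$$

and by the Farkas lemma the two are equivalent when $\Omega_{x^*}$ is finite. Theorem 4.1 of [4] states that exactness of $F^p_{int}$ implies (3) under the second-order assumptions of [3]. Its proof uses an estimate that is uniform in $t$, formula (23) there, and this uniformity can fail.

**Example 2.1.** *Let $k\ge2$ be an integer, let $\mu$ be the Lebesgue measure, and consider*

$$\min\ x\quad\text{s.t.}\quad tx\le t^{2k},\ t\in[-1,1].$$

The only feasible point is $x^*=0$. For $|x|\le1$, a change of variable gives

$$\int_{-1}^1(tx-t^{2k})_+^p\,\mathrm dt=|x|^{\frac{2kp+1}{2k-1}}\int_0^1(u-u^{2k})^p\,\mathrm du .$$

Thus $F^p_{int}$ is exact for $p\le1-1/k$, and the constraints are linear in $x$. However, $\Omega_{x^*}=\{0\}$ and $D(x^*)=\mathbb R\setminus\{0\}$, so (3) fails. Some right-hand sides must therefore be excluded.

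The classical finite reductions are weaker than (1). Helly-type theorems require convexity and select constraints for one objective function [6]. The local reduction method [1] requires smoothness and nondegeneracy, and its indices are functions of $x$.

Generic regularity of nonlinear programs was established by Spingarn and Rockafellar [7]. For SIP over a compact manifold, Barbet, Dambrine, Daniilidis and Rifford [8] proved a Sard theorem for constant right-hand sides. It requires an order of smoothness that grows with the dimension of the manifold.

The closest earlier results known to us are probabilistic and concern one-dimensional index sets. Groeneboom [9] described the piecewise linear concave majorant of Brownian motion. Abramson and Evans [10] studied the contact sets of Lipschitz minorants of Lévy processes, which are discrete for Brownian motion. For the inviscid Burgers equation, the dimension $H-1$ of a contact set was found by Sinai [11] for $H=3/2$ and conjectured for $1<H<2$ in [12]. Handa [13] obtained the lower bound, by the Hölder argument that we also use, and Molchan [14] proved equality. The multidimensional problem was studied heuristically and numerically in [15].

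Our upper bounds need no Markov property or self-similarity, and they allow an arbitrary continuous mean. They draw on two known ideas: translating the noise to compare probabilities of minimizers, as in Kalai and Vempala [16], and summing changes of measure over locations, as in Siegmund and Yakir [17]. The bound of Beier and Vöcking [18] for random Pareto sets is a discrete relative.

## 3 Finite Reduction for Almost Every Right-Hand Side

A subset of $C(\Omega)$ is *prevalent* iff it contains a Borel set $\mathcal A$ for which there is a random element $V$ of $C(\Omega)$ with

$$\mathbb P(b_0+V\in\mathcal A)=1,\quad\forall b_0\in C(\Omega).$$

Prevalent sets are dense, and countable intersections of them are prevalent. In finite dimensions, they are exactly the sets of full Lebesgue measure [5]. A property holds for *almost every* $b$ iff it holds on a prevalent set.

Let $\delta$ be a continuous pseudometric on $\Omega$. For $L>0$ and $S\subset\Omega$, define the *contact set*

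$$T_L(b;S):=\{t\in S: b(s)\ge b(t)-L\,\delta(s,t),\ \forall s\in S\},\qquad T_L(b):=T_L(b;\Omega).$$

We write $|T|$ for the number of points of $T$, where points at $\delta$-distance zero are counted once. For integers $k,q\ge1$, the set of all $b$ such that $T_L(b)$ contains $k$ points at mutual distances at least $1/q$ is closed. Hence $b\mapsto|T_L(b)|$ is a Borel function.

**Lemma 3.1.** *If $u$ is $L$-Lipschitz with respect to $\delta$ and $t$ maximizes $u-b$ over $S$, then $t\in T_L(b;S)$.*

Proof: For $s\in S$, we have $b(s)-b(t)\ge u(s)-u(t)\ge-L\delta(s,t)$. $\square$

Let $N(r)$ be the least number of closed $\delta$-balls of radius $r$ that cover $\Omega$.

**Theorem 3.1.** *Assume that $\log N(r)\le Cr^{-\theta}$ for all $r\in\,]0,1]$, where $C>0$ and $\theta\in\,]0,1[$. Then there are a random element $V$ of $C(\Omega)$ and a constant $c$ such that*

$$\mathbb E\,|T_L(b_0+V)|\le e^{cL},\quad\forall b_0\in C(\Omega),\ L>0 .$$

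*In particular, for almost every $b$, we have $|T_L(b)|<\infty$ for all $L>0$.*

Proof: We construct $V$ so that any contact point can be turned into the unique minimizer at a bounded cost in probability. After rescaling $\delta$, we may assume $\delta\le1$.

*Step 1: the random function.* Fix $\gamma\in\,]\theta,1[$. For $j\ge1$, put $r_j:=2^{-j}$, and let $A_j$ be an ordered set of centers of $N(r_j)$ balls of radius $r_j$ covering $\Omega$. For $a\in A_j$, set

$$\psi_{j,a}(s):=\min\{1,[2-\delta(s,a)/r_j]_+\}.$$

Let $\xi=(\xi_{j,a})$ be independent random variables with density $\frac12e^{-|u|}$. With $\log0=-\infty$, define

$$V_j(s):=\min_{a\in A_j}\{\xi_{j,a}-\log\psi_{j,a}(s)\},\qquad V:=\sum_{j\ge1}r_j^\gamma V_j. \tag{4}$$

For each $s$, some $\psi_{j,a}(s)$ equals 1. Thus $e^{-V_j}=\max_ae^{-\xi_{j,a}}\psi_{j,a}$ is positive and continuous, and $|V_j|\le\max_a|\xi_{j,a}|$. The last maximum has expectation at most $1+\log N(r_j)$. Since $\gamma>\theta$, the series in (4) converges uniformly almost surely. Moreover, $V(s)=V(t)$ whenever $\delta(s,t)=0$.

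*Step 2: finite index sets.* Let $S\subset\Omega$ be a finite set whose points have positive mutual distances. We claim that

$$\mathbb E\,|T_L(b_0+V;S)|\le e^{c_0L},\qquad c_0:=8\sum_{j\ge1}r_j^{1-\gamma}. \tag{5}$$

Choose $J$ such that all these distances are at least $4r_J$. For $t\in S$, define a map $\Theta_t$ on the coefficients $\xi$ as follows. For each $j\le J$, let $a_j$ be the first index attaining the minimum in $V_j(t)$, and decrease $\xi_{j,a_j}$ by $8Lr_j^{1-\gamma}$.

After this change, $a_j$ is the only minimizing index, so $\Theta_t$ is injective. On each of the finitely many Borel sets on which $(a_1,\dots,a_J)$ is constant, $\Theta_t$ is a translation of $J$ coordinates by a vector of $l_1$ norm at most $c_0L$. Such a translation changes the density by a factor of at most $e^{c_0L}$. Since the images of these sets are disjoint,

$$\mathbb P(\Theta_t\xi\in E)\le e^{c_0L}\,\mathbb P(\xi\in E)\quad\text{for every Borel set }E. \tag{6}$$

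For $j\le J$, the map $\Theta_t$ decreases $r_j^\gamma V_j(t)$ by exactly $8Lr_j$, and it decreases every $r_j^\gamma V_j(s)$ by at most $8Lr_j$. As $\delta(t,a_j)<2r_j$, it leaves $V_j(s)$ unchanged when $\delta(s,t)\ge4r_j$.

Let $s\in S\setminus\{t\}$, and let $j$ be the least index with $4r_j\le\delta(s,t)$. Then $2\le j\le J$ and $\delta(s,t)<8r_j$. Therefore $\Theta_t$ increases $V(s)-V(t)$ by at least $8Lr_j>L\delta(s,t)$.

Let $E_t$ be the set of coefficients for which $t$ is the unique minimizer of $b_0+V$ on $S$. We have shown that $t\in T_L(b_0+V;S)$ implies $\Theta_t\xi\in E_t$. The sets $E_t$ are disjoint, so summing (6) over $t\in S$ gives (5).

*Step 3: passage to $\Omega$.* Let $S_k$ be increasing finite sets whose union is dense in $\Omega$. From each class of points of $S_k$ at $\delta$-distance zero, keep one point with the least value of $b_0$. The resulting set $S_k'$ is not random.

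Put $b:=b_0+V$ and let $t\in T_L(b)$. The function $b+2L\delta(\cdot,t)$ has minimum $b(t)$ on $\Omega$. It attains its minimum over $S_k$ at some $t_k\in S_k'$, and $t_k\in T_{2L}(b;S'_k)$ by Lemma 3.1. By density and continuity,

$$b(t)+L\delta(t_k,t)\le b(t_k)+2L\delta(t_k,t)\to b(t).$$

Hence $\delta(t_k,t)\to0$. Applying this to any finite collection of contact points, we obtain

$$|T_L(b)|\le\liminf_{k\to\infty}|T_{2L}(b;S_k')| .$$

Fatou's lemma and (5) give the estimate with $c=2c_0$. Since $T_L(b)$ increases with $L$, the last assertion follows by considering integers $L$. $\square$

We can now state the main result.

**Theorem 3.2.** *Assume that one of the following holds:*

(i) *$\Omega\subset\mathbb R^m$, and $g(x,\cdot)$ is Hölder continuous, uniformly for $x$ in bounded sets;*

(ii) *the derivatives of $g$ with respect to $x$ up to order $n+1$ exist and are continuous on $\mathbb R^n\times\Omega$.*

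*Then, for almost every $b\in C(\Omega)$, (SIP) has a finite reduction on every bounded set.*

Proof: It suffices to treat the countably many cubes $B=[-R,R]^n$, $R\in\mathbb N$. Define

$$\delta(s,t):=\max_{x\in B}|g(x,s)-g(x,t)|. \tag{7}$$

In case (i), $N(r)$ grows at most like a power of $1/r$. In case (ii), the functions $g(\cdot,t)$ form a bounded subset of $C^{n+1}(B)$, and the Kolmogorov-Tikhomirov estimate [19] gives $\log N(r)\le Cr^{-n/(n+1)}$. By Theorem 3.1, $|T_1(b)|<\infty$ for almost every $b$.

By Lemma 3.1, $T_1(b)$ contains every maximizer of $G(x,\cdot)$ for every $x\in B$. If $s,t\in T_1(b)$ and $\delta(s,t)=0$, then $b(s)=b(t)$, so $G(\cdot,s)=G(\cdot,t)$ on $B$. Choosing one point of $T_1(b)$ from each class gives (1). $\square$

Case (ii) includes every linear SIP with continuous coefficients. For almost every $b$, its feasible set meets each box in a polytope or in the empty set.

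From now on, for $\Omega\subset\mathbb R^m$, contact sets refer to the Euclidean distance unless stated otherwise. Put

$$\mathcal G:=\{b\in C(\Omega):T_L(b)\text{ is finite for all }L>0\},\qquad T_\infty(b):=\bigcup_{L\in\mathbb N}T_L(b).$$

The set $T_\infty(b)$ is countable for $b\in\mathcal G$. It is unchanged when a Lipschitz function is added to $b$. Theorem 3.1 and Lemma 3.1 give the following statement, in which the exceptional set does not depend on $g$ or $n$.

**Corollary 3.1.** *Let $\Omega\subset\mathbb R^m$. Then $\mathcal G$ is prevalent. If $b\in\mathcal G$ and $g(x,\cdot)$ is $L$-Lipschitz for all $x\in B$, then the finite set $T_L(b)$ contains all maximizers of $G(x,\cdot)$ for all $x\in B$.*

The exchange method [20] on a compact set $B$ minimizes $f$ over $B$ subject to the constraints collected so far. It stops if this problem is infeasible or its solution is feasible for (SIP). Otherwise it adds a most violated constraint.

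**Corollary 3.2.** *Under the assumptions of Theorem 3.2, for almost every $b$, the exchange method stops after finitely many steps for every compact $B$ and every continuous $f$. In the setting of Corollary 3.1, it adds at most $|T_L(b)|$ constraints.*

Proof: Each added index is a contact point, either for the pseudometric (7) of a cube containing $B$ or for the Euclidean distance. Its constraint is violated at the current point, and so differs on $B$ from all the earlier ones. $\square$

## 4 Gaussian Right-Hand Sides and the Smoothness Threshold

Let $\Omega\subset\mathbb R^m$ and $H\in\,]0,2[$. Let $W$ be the Matérn field, that is, the centered stationary Gaussian field on $\mathbb R^m$ with spectral density $(1+|\omega|^2)^{-H-m/2}$. We use two standard facts; see [21, 22].

First, almost surely $W$ is locally Hölder continuous of every order below $\min\{H,1\}$. If $H>1$, then $W$ is differentiable and $\nabla W$ is locally Hölder continuous of every order below $H-1$.

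Second, the Cameron-Martin space $\mathcal H$ of $W$ is the Sobolev space of order $H+m/2$. To each $h\in\mathcal H$ there corresponds linearly a centered Gaussian variable $\hat h$ of variance $\|h\|_{\mathcal H}^2$ such that, for every Borel set $E$,

$$\mathbb P(W+h\in E)=\mathbb E\big[\mathbf 1_E(W)\exp(\hat h-\tfrac12\|h\|^2_{\mathcal H})\big]. \tag{8}$$

A *cube of generation $j$* is a closed dyadic cube $Q$ of side $2^{-j}$, $j\ge0$. We denote by $3Q$ the concentric open cube with three times its side. Fix a smooth function $\psi:\mathbb R^m\to[0,1]$ that equals 1 on $[0,1]^m$ and is supported in $]-1,2[^m$. Let $\psi_Q$ be its translated and rescaled copy that equals 1 on $Q$ and is supported in $3Q$. Scaling the Fourier transform gives

$$\|\psi_Q\|_{\mathcal H}\le C2^{jH}. \tag{9}$$

**Lemma 4.1.** *Let $Q_0$ be a cube of generation $i$, and let $J\ge i$ and $L>0$ satisfy*

$$\sum_{j=i}^J w_j\le1,\qquad w_j:=(j-i+1)L\,2^{-j(1-H)}. \tag{10}$$

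*Then, for every $b_0\in C(\Omega)$, the expected number of subcubes of $Q_0$ of generation $J$ that meet $T_L(b_0+W)$ is bounded by a constant depending only on $m$ and $H$.*

Proof: We may assume that $K:=\Omega\cap Q_0$ is nonempty. For a subcube $Q$ of generation $J$, with ancestors $Q_0=Q^i\supset\dots\supset Q^J=Q$, define

$$h_Q:=-5\sqrt m\,L\sum_{j=i}^J2^{-j}\psi_{Q^j}.$$

Let $t\in Q$ and $s\in K\setminus3Q$, and let $j$ be the least index with $s\notin3Q^j$. Then $j>i$ and $s\in3Q^{j-1}$, so $|s-t|\le4\sqrt m\,2^{-j}$. All the functions $\psi_{Q^k}$ equal 1 at $t$. Hence

$$h_Q(s)-h_Q(t)\ge5\sqrt m\,L\,2^{-j}>L|s-t|. \tag{11}$$

Let $E_Q$ be the open set of all $u\in C(\Omega)$ such that every minimizer of $b_0+u$ on $K$ lies in $3Q$. By (11), if $Q$ meets $T_L(b_0+W)$, then $W+h_Q\in E_Q$. Each $u$ belongs to at most $3^m$ of the sets $E_Q$. By (8), the expected number in question is at most

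$$\sum_Q\mathbb P(W+h_Q\in E_Q)\le3^m\,\mathbb E\max_Q e^{\hat h_Q}.$$

Let $Y_j$ be the maximum of $-5\sqrt m\,2^{-jH}\hat\psi_{Q'}$ over the $2^{m(j-i)}$ subcubes $Q'$ of $Q_0$ of generation $j$. By (9), these Gaussian variables have variances at most $v=v(m,H)$. Thus $\mathbb Ee^{Y_j}\le2^{m(j-i)}e^{v/2}$, and Jensen's inequality gives

$$\mathbb E\,e^{Y_j/(j-i+1)}\le2^me^{v/2}.$$

For every $Q$, we have $\hat h_Q\le\sum_jw_jY_j/(j-i+1)$. By (10) and the convexity of the exponential function, $\mathbb E\max_Qe^{\hat h_Q}\le2^me^{v/2}$. $\square$

**Theorem 4.1.** *Let $H\in\,]0,1[$. There is a constant $C$, depending only on $m$, $H$ and the diameter of $\Omega$, such that*

$$\mathbb E\,|T_L(b_0+\sigma W)|\le C\,(1+L/\sigma)^{\frac m{1-H}},\quad\forall b_0\in C(\Omega),\ L,\sigma>0. \tag{12}$$

*In particular, $b_0+\sigma W\in\mathcal G$ almost surely. If $\Omega$ has an interior point, the exponent in (12) cannot be lowered.*

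Proof: Dividing by $\sigma$, we may assume $\sigma=1$. For all $J$, the sum in (10) is at most $C_HL2^{-i(1-H)}$, where $C_H$ depends only on $H$. Take the least $i\ge0$ for which this number is at most 1. Then $\Omega$ is covered by at most $C(1+L)^{m/(1-H)}$ cubes of generation $i$. Apply Lemma 4.1 to each of them and let $J\to\infty$. Fatou's lemma gives (12).

For the last assertion, let $b_0=0$ and $\beta\in\,]0,H[$, and let $K$ be the $\beta$-Hölder constant of $W$ on $\Omega$. Given $a\in\Omega$, let $t$ minimize $W+L|\cdot-a|$ on $\Omega$. Then $t\in T_L(W)$ by Lemma 3.1, and $L|t-a|\le K|t-a|^\beta$. Hence the balls of radius $(K/L)^{1/(1-\beta)}$ centered at the points of $T_L(W)$ cover $\Omega$. Since $K<\infty$ almost surely, a comparison of volumes gives $\mathbb E|T_L(W)|\ge c_\beta L^{m/(1-\beta)}$ with $c_\beta>0$. Here $\beta$ can be taken arbitrarily close to $H$. $\square$

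Thus (12) bounds both the expected size of the finite reduction and the expected number of constraints added by the exchange method, whatever the number of variables.

**Remark 4.1.** *Since $b_0$ is arbitrary, (12) remains true when an independent continuous field is added to $\sigma W$. Lévy's fractional Brownian field of index $H$ has this form up to an additive constant, because the spectral density $|\omega|^{-2H-m}$ of its increments dominates that of $W$. In particular, the theorem covers Brownian motion with any continuous drift.*

The same lemma describes the smoother fields.

**Theorem 4.2.** *Let $H\in[1,2[$, $\sigma>0$, $b_0\in C(\Omega)$ and $b=b_0+\sigma W$. Almost surely, the following hold.*

(i) *For every $n$, every $g\in C^2(\mathbb R^n\times\mathbb R^m)$ and every bounded $B\subset\mathbb R^n$, the set of all maximizers of the functions $G(x,\cdot)$, $x\in B$, has upper box dimension at most $m(H-1)$.*

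(ii) *Suppose that $H>1$, $b_0\in C^2(\mathbb R^m)$ and $\Omega$ has an interior point. For the linear system*

$$x_0+\langle y,t\rangle-z|t|^2\le b(t),\quad t\in\Omega,$$

*in the variables $(x_0,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R$, the indices that are active at some feasible point form a set of Hausdorff dimension $m(H-1)$. On some bounded set, this system has no finite reduction.*

Proof: We may assume $\sigma=1$.

(i) For $M\in\mathbb N$, let $Z_M$ be the set of points that minimize $b(s)+M|s|^2-\langle y,s\rangle$ over $s\in\Omega$ for some $|y|\le M^2$. Given $g$ and $B$, choose $M$ large. If $t$ maximizes $G(x,\cdot)$ with $x\in B$, then Taylor's formula gives

$$b(s)-b(t)\ge\langle\nabla_tg(x,t),s-t\rangle-M|s-t|^2,\quad\forall s\in\Omega .$$

Hence $t\in Z_M$, with $y=\nabla_tg(x,t)+2Mt$. It suffices to bound the dimension of each $Z_M$.

For $J\ge0$, put $L:=(J+1)^{-2}2^{-J(H-1)}$. Then (10) holds with $i=0$. Cover the ball $\{|y|\le M^2\}$ by at most $C_ML^{-m}$ balls of radius $L$, with centers $y_k$. By Lemma 3.1,

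$$Z_M\subset\bigcup_kT_L\big(b_0+M|\cdot|^2-\langle y_k,\cdot\rangle+W\big).$$

By Lemma 4.1, the expected number of cubes of generation $J$ that meet $Z_M$ is at most $C(J+1)^{2m}2^{Jm(H-1)}$, with $C$ independent of $J$. Markov's inequality and the Borel-Cantelli lemma give the assertion.

(ii) The upper bound follows from (i) and the countable stability of Hausdorff dimension. Let $\Omega$ contain the closed ball of center $a$ and radius $2r$, and fix $z$ with $zr^2>\max_\Omega b-\min_\Omega b$. For $|u-a|<r$, every minimizer $t$ of $b+z|\cdot-u|^2$ on $\Omega$ satisfies $|t-u|<r$. So $t$ is interior to this ball, and

$$2zu=\nabla b(t)+2zt. \tag{13}$$

These minimizers are the active indices at the feasible point $(x_0,2zu,z)$, where $x_0$ is chosen so that $\varphi=0$.

The right side of (13) is Hölder continuous in $t$ of every order $\beta<H-1$ on the ball. It maps these active indices onto a nonempty open subset of $\mathbb R^m$. They therefore have Hausdorff dimension at least $m\beta$.

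Finally, the points $(x_0,2zu,z)$ form a bounded infinite set, and by (13) no index is a maximizer for two of them. Thus (1) fails on this set. $\square$

## 5 Optimality Conditions of SIP

Throughout this section, (L) holds, $f$ is continuously differentiable, and $\nabla_xg$ exists and is continuous. We first compare the three penalty functions.

**Proposition 5.1.** *Let $b\in\mathcal G$ and $p\in\,]0,1]$, and let $\mu$ have an atom at each point of the countable set $T_\infty(b)$. At any local solution $x^*$, if one of $F^p_{max}$, $F^p_{int}$ and $\bar F^p_{int}$ is exact, then so are the other two.*

Proof: By Corollary 3.1, (1) holds near $x^*$ with a finite set $T\subset T_\infty(b)$. With $\kappa:=\min_{t\in T}\mu(\{t\})>0$, the two integral terms are at least $\kappa\varphi_+^p$ and $\kappa^p\varphi_+^p$, respectively. The reverse bounds were noted in Section 2. $\square$

A function is $C^{1,1}$ iff its gradient is locally Lipschitz. If $g(\cdot,t)$ is $C^{1,1}$, put

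$$g^{\circ\circ}(x,t;d):=\limsup_{y\to x,\ \lambda\downarrow0}\frac{\langle\nabla_xg(y+\lambda d,t)-\nabla_xg(y,t),d\rangle}{\lambda}.$$

The next theorem shows that the principle proposed in [4] is valid for almost every right-hand side. For these right-hand sides it also covers the max-type penalty function, and it gives (2) in place of (3).

**Theorem 5.1.** *Let $b\in\mathcal G$, and let $g(\cdot,t)$ be $C^{1,1}$ for each $t$. Suppose that one of $F^p_{max}$, $F^p_{int}$ and $\bar F^p_{int}$ is exact at a local solution $x^*$, and that one of the following holds:*

(i) *$p\in\,]\frac12,1]$;*

(ii) *$p=\frac12$, and $g^{\circ\circ}(x^*,t;d)\le0$ whenever $d\in D(x^*)$, $t\in\Omega_{x^*}$ and $\langle\nabla_xg(x^*,t),d\rangle=0$;*

(iii) *$p\in\,]0,\frac12[$, and $g^{\circ\circ}(x^*,t;d)<0$ for all such $d$ and $t$.*

*Then the KKT condition (2) holds.*

Proof: In all cases $F^p_{max}$ is exact. By Corollary 3.1, (1) holds near $x^*$ with a finite set $T\supset\Omega_{x^*}$. We can now argue as in [3].

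Fix $d\in D(x^*)$ and $t\in T$. If $t\notin\Omega_{x^*}$ or $\langle\nabla_xg(x^*,t),d\rangle<0$, then $G(x^*+\lambda d,t)<0$ for small $\lambda>0$. Otherwise,

$$G(x^*+\lambda d,t)=\int_0^\lambda\langle\nabla_xg(x^*+sd,t)-\nabla_xg(x^*,t),d\rangle\,\mathrm ds\le\tfrac12\lambda^2g^{\circ\circ}(x^*,t;d)+o(\lambda^2).$$

Under each of (i)–(iii), it follows that $G_+^p(x^*+\lambda d,t)=o(\lambda)$. As $T$ is finite, $\varphi_+^p(x^*+\lambda d)=o(\lambda)$. Exactness gives (3), which is equivalent to (2) because $\Omega_{x^*}$ is finite. $\square$

The set $\mathcal G$ serves all constraint functions at once. If $g$ is fixed and smooth enough in $x$, then exactness need not be assumed.

**Theorem 5.2.** *Let $g(\cdot,t)$ be of class $C^n$ for each $t$. Let $H\in\,]0,1[$, $\sigma>0$, $b_0\in C(\Omega)$ and $b=b_0+\sigma W$. Almost surely, the following hold:*

(i) *at every feasible point $x$, the vectors $\nabla_xg(x,t)$, $t\in\Omega_x$, are linearly independent;*

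(ii) *for every continuously differentiable $f$ and every local solution $x^*$, $F^1_{max}$ is exact at $x^*$ and (2) holds with unique multipliers.*

*In particular, (i) and (ii) hold for almost every $b\in C(\Omega)$.*

Proof: Fix $R\in\mathbb N$ and pairwise disjoint closed dyadic cubes $Q_1,\dots,Q_k$. Let $\mathcal B$ be the set of right-hand sides for which there are a feasible point $x$ with $|x|\le R$ and indices $t_i\in\Omega_x\cap Q_i$ with linearly dependent gradients $\nabla_xg(x,t_i)$. By compactness, $\mathcal B$ is closed. The set on which (i) fails is the union of these countably many sets. So it suffices to prove that $\mathbb P(b\in\mathcal B)=0$.

Choose smooth compactly supported functions $\chi_i$ that equal 1 on $Q_i$ and vanish on the other cubes. Orthogonal projection onto their span in $\mathcal H$ gives

$$W=W'+\sum_{i=1}^k\eta_i\chi_i,$$

where $\eta$ is a nondegenerate Gaussian vector independent of $W'$. Put $b':=b_0+\sigma W'$. The difference $b-b'$ is Lipschitz, so $T_\infty(b')=T_\infty(b)$. By Theorem 4.1, this set is countable almost surely. Fix a realization of $W'$ with this property.

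If $b\in\mathcal B$, then the indices $t_i$ belong to $T_\infty(b')$ by Lemma 3.1. Moreover, the vector $(b'(t_i)+\sigma\eta_i)_{i=1}^k$ is a critical value of the map

$$x\mapsto(g(x,t_1),\dots,g(x,t_k)).$$

For each of the countably many possible tuples $(t_1,\dots,t_k)$, this is a $C^n$ map from $\mathbb R^n$ to $\mathbb R^k$. Its critical values have measure zero by Sard's theorem [23]. Since $\eta$ has a density, Fubini's theorem gives $\mathbb P(b\in\mathcal B)=0$. This proves (i).

Condition (i) implies the extended Mangasarian-Fromovitz constraint qualification, which gives (2) and the exactness of $F^1_{max}$; see [1] and [24, Proposition 3.111]. The multipliers are unique by linear independence. $\square$

**Remark 5.1.** *The smoothness required in Theorem 5.2 does not depend on $m$, and for $n\ge2$ it cannot be lowered to $C^{n-1}$. Take $g(x,t)=w(x)$, where $w$ is Whitney's $C^{n-1}$ function whose critical values fill an interval [25]. Then (i) fails whenever $\min_\Omega b$ lies in that interval, and hence on a nonempty open subset of $C(\Omega)$.*

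## 6 Optimality Conditions of GSIP

Let $\Omega\subset\mathbb R^m$, let $f$ be $C^1$, and let $g,v_1,\dots,v_l$ be $C^2$ on $\mathbb R^n\times\mathbb R^m$. Consider the problem (GSIP):

$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le b(t),\ t\in\Omega(x):=\{t\in\Omega:v_i(x,t)\le0,\ i=1,\dots,l\}.$$

Following Polak and Royset [26] and Yang, Chen and Zhou [4], for $\lambda\in\mathbb R^l$ and $c>0$ we form the augmented Lagrangian

$$\bar g(x,t,\lambda,c):=g(x,t)-\frac1{2c}\sum_{i=1}^l\big([cv_i(x,t)+\lambda_i]_+^2-\lambda_i^2\big).$$

Let (SIPg) be the problem of minimizing $f(x)$ over $(x,\lambda,c)$ subject to $\bar g(x,t,\lambda,c)\le b(t)$, $t\in\Omega$. Note that $\bar g\ge g$ for $t\in\Omega(x)$. The reformulation in [4] rests on the identity

$$\max_{t\in\Omega}\{\bar g(x,t,\lambda,c)-b(t)\}=\max_{t\in\Omega(x)}\{g(x,t)-b(t)\}. \tag{14}$$

There it is obtained for every $x$, with suitable $(\lambda,c)$, by assuming that the lower level problem is stable of degree 2 in the sense of Rockafellar [27]. We need it at one point only.

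**Corollary 6.1.** *Let $b\in\mathcal G$, let $\hat x$ be a local solution of (GSIP), and let (14) hold at $(\hat x,\hat\lambda,\hat c)$. If one of the three penalty functions of (SIPg) is exact at this point for some $p\in\,]\frac12,1]$, then*

$$0\in\nabla f(\hat x)+\operatorname{cone}\Big\{\nabla_xg(\hat x,t)-\sum_{i=1}^l[\hat cv_i(\hat x,t)+\hat\lambda_i]_+\nabla_xv_i(\hat x,t):\ t\in\Omega,\ \bar g(\hat x,t,\hat\lambda,\hat c)=b(t)\Big\}.$$

Proof: By (14), the point $(\hat x,\hat\lambda,\hat c)$ is feasible for (SIPg). The $x$-component of any feasible point of (SIPg) is feasible for (GSIP), so this point is a local solution. Near it, $\bar g$ is $C^{1,1}$ in $(x,\lambda,c)$ and uniformly Lipschitz in $t$. The proof of Theorem 5.1 is local and therefore applies. The assertion is the $x$-component of (2). $\square$

Our last example shows that Theorem 3.2 has no counterpart for GSIP. It also shows that the requirement that (14) be solvable at every $x$ can fail for almost every right-hand side.

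**Example 6.1.** *Let $\Omega=[0,1]$ and $b\in\mathcal G$. On the region $0<x_1<x_2<1$, consider the constraints*

$$x_3\le b(t),\quad t\in\Omega(x)=[x_1,x_2].$$

The function $\nu(x_1,x_2):=\min_{[x_1,x_2]}b$ is continuous on a connected set. It is not constant, because otherwise $b$ would be constant, whereas $b\in\mathcal G$. Hence $\nu$ takes uncountably many values. So uncountably many indices are active at the feasible points with $x_3=\nu(x_1,x_2)$, and no finite or countable set contains a lower level solution for every $x$.

Next, if (14) holds at $(x,\lambda,c)$, then each lower level solution also maximizes $\bar g(x,\cdot,\lambda,c)-b$ over $\Omega$. By Lemma 3.1, it lies in $T_\infty(b)$. Consequently, (14) fails for all $(\lambda,c)$ whenever $\nu(x_1,x_2)$ lies outside the countable set $b(T_\infty(b))$. This happens although the lower level constraints are linear and satisfy the linear independence constraint qualification.
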